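# Safe Reconfiguration of Open Multi-Robot Systems in Linear Time for Every Communication Range Above the Safety Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a robot team that must stay collision-free and connected can always admit a robot, release one, or change formation, and how long this takes. The robots are labeled double integrators with bounded speed and acceleration in obstacle-free $\mathbb R^n$, $n\ge2$. All pairs must stay farther apart than $d_{\min}$, and the graph of pairs closer than $d_{\max}$ must stay connected. We prove that, for every $d_{\max}>d_{\min}$, any safe configuration of $N$ robots at rest can be steered safely to any other, up to translation, in time $O(N)$. The constant depends only on $n$, the two distances and the actuation limits, and the order is optimal in the worst case. A centralized formation manager plans the motion, and local feedback tracks it under small disturbances. Arbitrarily timed joining and departure requests are thereby served in linear time, not counting flights outside the team. As a limiting case, any two packings of $N$ equal balls with connected contact graphs can be deformed into each other through such packings.

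## I. INTRODUCTION

In an open multi-robot system (OMRS), vehicles enter and leave a team during its mission. A quadrotor with a depleted battery may be the only relay between two parts of the team, or may be enclosed by its teammates. The others must then form new links and make room for it. The range limit pulls them together while collision avoidance holds them apart, so it is not clear that the required motion exists. If $d_{\max}=1.01\,d_{\min}$, for example, every link must keep its length within one percent.

Open networks were analyzed as switched systems in [2], and inter-robot constraints were added in [3], [4]. Şekercioğlu, De Carli and Dimarogonas [1] introduced a formation manager that builds bridging edges before a departure. They obtain practical stability under a dwell-time condition, for initial errors in a sublevel set of a barrier function and with distance constraints on the edges. Their analysis leaves open whether every requested reconfiguration can be completed.

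Exchanging links is an established way to enlarge the reachable set of a connected network [5]–[7]. Without a safety distance, reachability is elementary, since the team can shrink to a point. With one, the certificates of [8] guarantee safe tracking once a safe reference is given. Line formation by unlabeled discs with limited visibility is studied in [9].

The closest universal results concern lattices. Connected sets of sliding squares or cubes can be rearranged arbitrarily [10], [11], even in worst-case optimal parallel time [12], [13]. Labeled swarms on a grid are treated in [14]. These methods depend on the alignment of cells, which a general formation lacks.

In this paper, we solve the problem in continuous space for every ratio $d_{\max}/d_{\min}>1$, in time of optimal worst-case order. To our knowledge, even feasibility was not known in this generality. We borrow the make-before-break principle from [1], the straight chain as an intermediate shape from [10], and the use of a bounded number of helpers from [15]. The proof adds two ideas.

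1. A robot that is nearly highest in its neighborhood can be freed of its relay role in constant time, by translating the branches attached to it.
2. The freed robots form an arm that climbs to the next such robot. One climb may be long, but each removal lowers the arm by a bounded amount, so the total climbing is linear.

*Notation:* $|\cdot|$ is the Euclidean norm and $a_+=\max\{a,0\}$. The last coordinate vector $e$ is called vertical. A point $x$ has horizontal part $y(x)$ and height $z(x)$. The *ray above* $c$ is $c+\mathbb R_{\ge0}e$, and $D_B(c)$ is its distance from a set $B$. We identify robots with their positions. A set is *$s$-connected* if the graph of its pairs at distance at most $s$ is connected.

## II. Model and Problem Formulation

Each member of the team obeys
$$\dot x_i=v_i,\qquad \dot v_i=u_i+\omega_i,\tag{1}$$
where $x_i\in\mathbb R^n$, $n\ge2$, and $\omega_i$ is a disturbance. We require $|v_i|\le\bar v$ and $|u_i|\le\bar u$. There are no obstacles.

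### A. Interaction topology and inter-robot constraints

Let $0<d_{\min}<d_{\max}$. Two robots are linked when they are closer than $d_{\max}$.

**Definition 1.** A configuration has *margin* $\gamma$ if all its pairwise distances are at least $d_{\min}+\gamma$ and it is $(d_{\max}-\gamma)$-connected. It is *safe* if it has a positive margin.

A formation manager knows the initial configuration, receives requests to join, leave or change formation, and sends references to the members. Requests may have any timing, provided finitely many arrive in each bounded interval and the team is never left empty.

A robot may leave only when a hyperplane strictly separates it from those that stay. A joining robot becomes a member at a slot, chosen by the manager, outside the convex hull of the team. Flights of non-members are not modeled, and time spent waiting for them to arrive or clear the area is not counted.

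**Assumption 1.** The initial configuration and all desired formations have margin $\gamma>0$.

**Assumption 2.** For some $\nu\ge0$, the disturbances and initial velocities have norm at most $\nu$. Each joining robot is admitted within $\nu$ of its slot, with speed at most $\nu$.

### B. Problem formulation

A desired formation assigns a position to each labeled robot, up to a common translation. We seek a manager and a control law such that

1. the team is always safe and respects the actuation limits;
2. every request is served, and the corresponding formation reached, in time proportional to the team size.

## III. Control Design

### A. Tracking control

Robot $i$ follows its reference $x_i^*$ using
$$u_i=\ddot x_i^*-2(v_i-\dot x_i^*)-(x_i-x_i^*).\tag{2}$$
The difficulty lies in constructing the references. Choose the unit of length so that $d_{\min}=1-\Delta$ and $d_{\max}=1+\Delta$. Let $\epsilon$ be the largest reciprocal of an integer with $\epsilon\le\min\{1/20,\Delta/4\}$, and set
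$$\lambda=1+\epsilon,\quad \mu=1+2\epsilon,\quad \eta=\frac\epsilon4,\quad L=\frac{4^{n+2}}\eta,\quad k=\frac{2L^2}\eta,\quad R=\lambda k,\quad \delta=\frac1{3R}.$$
Then $k$ is an integer and $R-k=\epsilon k\ge4L$. Constants in $O(\cdot)$ depend only on $n$ and $\epsilon$, and also on $\bar v,\bar u$ when they bound durations.

**Definition 2.** A *cluster* is a $\lambda$-connected configuration with pairwise distances at least $1$. A *column* is a set of robots on a vertical line with consecutive gaps in $[1,\mu]$. A *maneuver* is a Lipschitz path of $\mu$-connected configurations with pairwise distances at least $1-\epsilon$. Its *cost* is $\int\max_i|\dot x_i|\,dt$.

Maneuvers can be concatenated and reversed.

### B. Make-before-break maneuvers

#### 1) Robot release

The first maneuver reconnects a cluster without one of its robots.

**Lemma 1.** *Let $B$ be a cluster of at least two robots and let $r\in B$. Suppose that all robots within horizontal distance $L$ of $r$ have height at most $z(r)+\eta$. There is a maneuver of cost $O(1)$ that fixes $r$, keeps the others at least $1-\epsilon$ from the ray above $r$, and ends as follows.*

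*(a) The other robots form a cluster at distance at least $1$ from that ray. One of them is directly below $r$, within $\lambda+2\eta$.*

*(b) Each of them has been displaced by at most $L$ and lowered by an amount in $[2\eta,1+2\eta]$. Every initially $\lambda$-connected subset of $B\setminus\{r\}$ has been translated rigidly.*

*(c) Those within horizontal distance $5$ of $r$ have height at most $z(r)-\eta$.*

*Proof.* Call the current $\lambda$-connected components of $B\setminus\{r\}$ *branches*. Initially each has a robot within $\lambda$ of $r$, so a volume comparison gives at most $4^n$ branches. We only translate branches, and we merge two as soon as they come within $\lambda$. Hence distances within $B\setminus\{r\}$ stay at least $1$.

First lower all branches by $2\eta$. Their distance from the ray starts at $1-\eta$ or more and does not decrease. A relative height $\zeta\le\eta$ becomes $\zeta-2\eta$, and $|\zeta-2\eta|\ge|\zeta|$. Thus afterwards
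$$1\le\operatorname{dist}(r,A)\le\lambda+2\eta\quad\text{for every branch }A.\tag{3}$$

Call a branch *parked* if it has a robot directly below $r$ within $\lambda+2\eta$. Call it *settled* if it is parked or at distance exactly $1$ from $r$. We use two operations.

*Sweep.* While some branch is unsettled, translate it horizontally so that a robot of it nearest to $r$ heads for the vertical line through $r$. Stop when the branch settles or merges. Each translation has length less than $2$ and reduces the number of unsettled branches.

*Drop.* Lower all unparked branches together by $\eta$. A branch that merges with a parked branch stops at once.

Alternate them, beginning and ending with a sweep, with $1/\eta$ drops in all. The cost is $O(1)$, and each robot moves horizontally by at most $2\cdot4^n(1+1/\eta)\le L/4$. This gives (b), and shows that (c) holds at all times after the first lowering.

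Sweeps preserve (3) by their stopping rule. A drop moves only branches at distance $1$ from $r$. By (c), it moves nearby robots away from $r$, so it also preserves (3). Together, (3) and (c) give $\mu$-connectivity and clearance $1$ from the ray.

In the last sweep, every robot of an unparked branch has been lowered by $1+2\eta$, so none can be at distance $1$ from $r$. All branches therefore end parked. Two parked branches would be less than $1$ apart, so only one remains. This proves (a). ∎

#### 2) Arm and mast

The *arm* from a robot $q$ to a point $c$ consists of $k$ further robots at $q+\frac jk(c-q)$, $1\le j\le k$. Its last robot, at $c$, is the *hub*. A *mast* consists of robots at $c+\mu e,\dots,c+m\mu e$.

**Definition 3.** A *stance* $(B,c,q)$ is a configuration consisting of a cluster $B$, an arm from an *anchor* $q\in B$ to $c$, and a mast, such that
$$D_B(c)=|q-c|\in[R-2L,R]\tag{4}$$
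and the top of the mast is at least $3k$ higher than $c$ and than every robot of $B$.

Condition (4) implies $z(q)\le z(c)$. To *move the hub* means to move it along a segment, keeping the arm evenly spaced and translating the mast. We use three facts.

**(F1)** Two points at distance at least $1$ from a third, subtending an angle of at least $60^\circ$ there, are at least $1$ apart.

**(F2)** If $D_B(c)\ge R-2L$, all points within $k+L$ of the ray above $c$ are at least $1$ from $B$.

**(F3)** Suppose (4) holds and $|s-c|\le L$. Then the arm from $q$ to $s$ has gaps in $[1,\mu]$, and the segment spanned by its $k$ robots is at least $1$ from $B$. Moving the hub among such points $s$ is a maneuver.

The first two follow from the law of cosines and the triangle inequality. For (F3), put $D=|q-c|$. We have $k\le R-3L\le|q-s|\le R+L\le\mu k$. The $j$th arm robot is within $D-\frac jk(D-L)\le D-1$ of $c$, and by convexity the whole segment is within $D-1$ of $c$. Since $z(q)-z(s)\le L\le k/2$, (F1) separates the arm from the mast. Finally, (F2) separates the mast from $B$.

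We also use the following *ejection*. Let three consecutive robots of a column be at $a$, $a+\ell e$, $a+2\ell e$, and let $h$ be a horizontal unit vector. As $\phi$ goes from $0$ to $\pi/3$, place the second and third at
$$a+\ell(\cos\phi\,e+\sin\phi\,h),\qquad a+2\ell\cos\phi\,e.\tag{5}$$
The second stays at distance $\ell$ from the other two, which stay at least $\ell$ apart. The third ends in the original place of the second.

#### 3) Anchor handover

To change anchor, we grow a second arm out of the mast before withdrawing the first.

**Lemma 2.** *Let $B$ be a cluster with $D_B(c)\in[R-2L,R]$. Let $q'\in B$ and a point $c'$ of the ray above $c$ attain this distance. Let $q$ be either a robot of $B$ with $z(q)\le z(c)$, or an extra robot directly below $c$ and within $\mu$ of $B$. Suppose the remaining robots form an arm from $q$ to $c$ and a mast whose top is at least $2k$ higher than $c$ and $B$. Assume also:*

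*(i) Whenever $|s-c|\le4$, the arm from $q$ to $s$ has gaps in $[1,\mu]$. The segment spanned by its robots, together with $q$ if $q\notin B$, is at least $1$ from $B$.*

*(ii) There are a horizontal unit vector $h$ and a unit vector $w=\alpha e+\beta h$, with $\alpha,\beta\ge0$, such that*
$$w\cdot q\le w\cdot c\le w\cdot q',\qquad w\cdot(q'-q)\ge1,\qquad h\cdot(q'-c)\ge-1.\tag{6}$$

*Then a maneuver of cost $O(1+|c'-c|)$ fixes $B$ and turns all other robots into an arm from $q'$ to $c'$ and a mast.*

*Proof. Step 1: separate two working regions.* Put
$$\xi=\min\{1,h\cdot(q'-c)\}\in[-1,1],\qquad o=c+(\xi-2)h-e.$$
Since $|o-c|<4$, we can move the hub to $o$ by (i), (F1) and (F2). Let $g$ be the lowest mast position of height at least $z(c')+3$, and let $s=g+2h$. Then $|s-c'|\le6$, $z(s)\ge z(q')$ and $h\cdot(q'-s)\ge0$. At least $k+1$ robots lie above $g$.

Let $\theta=\min\{w\cdot c+1,\,w\cdot q'\}$. By (6) and $\alpha+\beta\ge1$, both $w\cdot o$ and $w\cdot q$ are at most $\theta-1$. Also $w\cdot s\ge\theta$. Indeed, if $\xi=1$ then $w\cdot(s-c)\ge\alpha+\beta$, and otherwise $w\cdot(s-q')=\alpha(z(s)-z(q'))\ge0$. Hence
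$$\Sigma^-=[o,q]-\mathbb R_{\ge0}e,\qquad \Sigma^+=[s,q']+\mathbb R_{\ge0}h$$
lie on opposite sides of the slab $\theta-1<w\cdot x<\theta$, and are at least $1$ apart. Moreover, $h\cdot(x-s)\ge0$ on $\Sigma^+$, so $\Sigma^+$ is at least $1$ from the mast and from $g+h$.

*Step 2: make the new link.* We build a chain at $g+h,\dots,g+(k+1)h$, one robot at a time. Eject the robot at $g$ by (5), lowering the upper mast with the third robot. Rotate the ejected robot about $g$ to $g+\mu h$, and draw it in to $g+h$. The chain already built translates with it, and so stays at least $1$ from the mast axis. These motions take place above height $z(c)+2$, while the old arm is no higher than $z(c)$.

Let $f=(q'-s)/|q'-s|$. Rotate the outer $k-1$ robots of the chain about $s$, from direction $h$ to direction $f$. As $h\cdot f\ge0$, each intermediate direction is $ah+bf$ with $a\ge0$ and $0\le b\le1$. The triple $(B,c',q')$ satisfies (4), so $|q'-s|\ge k$. Thus these robots stay in $\Sigma^+$.

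So far in this step, (F2) gives clearance from $B$. Now stretch the rotated part into the arm from $q'$ to $s$, which (F3) permits. The new link to $B$ is in place.

*Step 3: break the old link.* Contract the old arm toward $o$ to unit gaps, including $q$ if $q\notin B$. Assumption (i) gives clearance from $B$. Then rotate it downward about $o$, in a vertical plane, to direction $-e$. Here (F2) gives clearance, and the angle with the mast only increases.

The rotating robots stay in $\Sigma^-$ because their horizontal offsets from $o$ never exceed that of the original position $q$. This is clear if $z(q)\le z(o)$. Otherwise $q\in B$, the arm has length $k-1$, and the offset of $q$ is at least $|q-o|-1\ge k-1$.

*Step 4: restore the mast.* The old arm and the mast now form one column. Raise it until its lowest robot is level with the robot at $g+h$. While doing so, keep its axis through $g+h-\sqrt{1-\zeta^2}\,h$, where $\zeta\le\mu/2$ is the least height difference between $g$ and a column robot. The column then stays at distance exactly $1$ from $g+h$. It stays in $\{h\cdot(x-s)\le-1\}$, and (F2) applies. The cost is $O(1+|c'-c|)$.

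Two unit links in direction $-h$ now lead from $s$ to the bottom of the column. Rotate them about $s$ to direction $e$, translating the column. Both $-h$ and $e$ have nonpositive inner product with $f$, and the links meet the column at an angle of at least $90^\circ$. So (F1) and (F2) exclude collisions. Finally, stretch the $O(1)$ unit gaps above $s$ to $\mu$, and move the hub from $s$ to $c'$ by (F3). ∎

#### 4) Reordering

**Lemma 3.** *A column of $N$ robots with unit gaps can be put in any order at cost $O(N)$.*

*Proof.* Consider consecutive robots $a,b,c,d$, from bottom to top. To swap $b$ and $c$, eject $b$ by (5), with $d$ following $c$. Rotate $b$ upward about $c$ by $60^\circ$, and insert it between $c$ and $d$ by a reversed ejection. The same motion works if $a$ or $d$ is absent.

Let the $j$th robot above $d$ move by $(1-j\epsilon)_+$ times the displacement of $d$. The gaps above $d$ then stay in $[1,\lambda]$. Thus a swap costs $O(1)$ and involves a window of $O(1)$ robots.

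Odd–even transposition sorting realizes any permutation in $N$ rounds of disjoint adjacent swaps [16, §5.3.4]. Split each round into $O(1)$ batches with disjoint windows, and run each batch in parallel. ∎

### C. Open-team reconfiguration

The manager works in *cycles*. Whenever it is idle and requests are pending, it takes all of them, together with a desired formation for the resulting team. It then acts on the references as follows.

1. Turn the current configuration into a cluster, and unfold it into a column with unit gaps (Section IV).
2. Sort the departing robots to the top.
3. Admit the joining robots at slots extending the column downward with unit gaps, and let the departing robots go.
4. Compute step 1 for the desired formation. Sort the column into the order that this produces, and execute that motion in reverse, suitably translated.

Between cycles, the references are constant.

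## IV. Closed-Loop Analysis

### A. Unfolding a cluster

We first obtain a stance. Only $O(1)$ robots must be freed for this, so each may take a route of length $O(N)$.

**Lemma 4.** *At cost $O(N)$, a cluster of $N$ robots can be brought either to a column, or to a stance $(B,c,q)$ in which $q$ is a highest robot of $B$ and $c=q+Re$.*

*Proof.* Assume $N\ge2$. Apply Lemma 1 upside down to a lowest robot $r$. Let $A$ be the remaining cluster and $p$ a highest robot of $A$. We first show that $r$ can be carried to $p+\lambda e$ at cost $O(N)$.

The set $U=\{x:\operatorname{dist}(x,A)<1\}$ is open, bounded and connected. Let $Q$ be the unbounded component of its complement, which is unique as $n\ge2$. We use two classical facts [17]. Removing from $\mathbb R^n$ a component of the complement of a connected set leaves a connected set. Two closed connected sets that cover $\mathbb R^n$ have connected intersection. They show that $\partial Q=Q\cap\overline{\mathbb R^n\setminus Q}$ is connected. This boundary consists of the points of $Q$ at distance exactly $1$ from $A$.

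By Lemma 1(a), $r\in Q$. Moving $r$ toward a nearest robot of $A$ brings it to $\partial Q$. Also $p+e\in\partial Q$. A maximal $\eta$-separated subset of $\partial Q$ has $O(N)$ points, by volume. The closed $\eta$-balls about them cover $\partial Q$, so their intersection graph is connected.

This gives a polygonal path from $r$ to $p+e$ with $O(N)$ vertices, all in $\partial Q$, and edges of length at most $2\eta$. Along it, the distance from $A$ is in $[1-\eta,1+\eta]$. Follow it and then rise to $p+\lambda e$. The result is a cluster.

Now repeat this operation. We claim that after $j\ge1$ repetitions there is a column $P$ with gaps $\lambda$ whose top is at least $1+j\epsilon$ higher than every robot outside $P$. For $j=1$, take $P=\{p,r\}$. If $P$ is ever the whole team, stop.

Otherwise, the next lowest robot is not the top of $P$. If it is the bottom of $P$, delete it from $P$. By Lemma 1(b), the release translates $P$ rigidly and reduces its lead in height by at most $1$. Its top is therefore still highest, and placing the released robot on it adds $\lambda$ to the lead. This proves the claim.

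Stop after $5k/\epsilon$ repetitions. Let $Z$ be the greatest height outside $P$, and let $q$ be the lowest robot of $P$ with height at least $Z+2$. Connectivity gives $z(q)<Z+4$, so at least $4k$ robots lie above $q$. All the other robots form a cluster $B$ in which $q$ is highest. The first $k$ robots above $q$ form the arm to $q+Re$. Stretching the remaining gaps to $\mu$ gives the mast. ∎

**Proposition 1.** *Every cluster of $N$ robots can be brought to a column with unit gaps at cost $O(N)$.*

*Proof.* Any column can be contracted to unit gaps at cost $O(N)$. We may therefore start from the stance of Lemma 4. We proceed in rounds, each leading to a new stance or to a column.

Let the current stance be $(B,c,q)$, with $D=|q-c|$. Raise the hub by $\delta$. This does not decrease $D_B$, and it increases the squared distance to $q$ by at most $2R\delta+\delta^2\le1$. If now $D_B>R$, move the hub horizontally toward $q$ until $D_B=R$ or the hub is directly above $q$.

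Call the final position $\bar c$. Horizontal travel of length $\tau$ reduces the squared distance to $q$ by at least $\tau^2$, and leaves it at least $R^2$. So $\tau\le1$, (F3) applies, and
$$D^2\le D_B(\bar c)^2\le|q-\bar c|^2\le D^2+1.\tag{7}$$

**Case 1: $D_B(\bar c)\le R$.** If $q$ attains this distance, then $(B,\bar c,q)$ is a stance. Otherwise let $q'$ attain it. We apply Lemma 2 at $\bar c$. Assumption (i) follows from (F3), so it remains to verify (6).

First, $z(q')\ge z(q)$. Suppose not. Then $|q'-\bar c|<|q-\bar c|$, and $q'$ is horizontally closer to $\bar c$ than $q$ is. The hub moved upward and horizontally toward $q$, so $(\bar c-c)\cdot(q'-q)\le0$. Therefore
$$|q'-c|^2-|q-c|^2=|q'-\bar c|^2-|q-\bar c|^2+2(\bar c-c)\cdot(q'-q)<0,$$
contrary to (4).

Since $q'$ is no lower than $q$ and no nearer to the ray above $c$, we have $|y(q')-y(c)|\ge|y(q)-y(c)|$. The horizontal unit vector $h$ in the direction of $y(q')-y(q)$ thus satisfies $h\cdot(q'-c)\ge0$. If $y(q')=y(q)$, choose any horizontal unit vector with this property. As $\tau\le1$, we get $h\cdot(q'-\bar c)\ge-1$.

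If $z(q')\ge z(\bar c)+1$, then $w=e$ satisfies (6). Otherwise put
$$d=|q'-q|\ge1,\qquad w=(q'-q)/d,\qquad \chi=|q'-\bar c|^2-|q-\bar c|^2.$$
By (7) and the height bound on $q'$, both squares in $\chi$ lie in $[D_B(\bar c)^2,D_B(\bar c)^2+1]$. Hence $|\chi|\le1$, and
$$2d\,w\cdot(q'-\bar c)=\chi+d^2\ge0,\qquad 2d\,w\cdot(q-\bar c)=\chi-d^2\le0.$$
This proves (6). After the handover, the mast has the same length and a higher hub, so we have a stance.

**Case 2: $D_B(\bar c)>R$.** Now $\bar c$ is directly above $q$, with $R<|q-\bar c|\le R+\delta$. If $B=\{q\}$, the team is a column and we stop.

Otherwise, each robot of $B$ within horizontal distance $L$ of $q$ is at least $\sqrt{R^2-L^2}\ge R-L^2/R$ lower than $\bar c$. Its height is thus at most $z(q)+\delta+L^2/R\le z(q)+\eta$. Apply Lemma 1 with $r=q$. The arm and mast lie on the ray above $q$, so they are not hit.

Let $B'$ be the remaining cluster, and lower the hub to $\hat c=\bar c-\mu e$. By Lemma 1(a),(b), $D'=D_{B'}(\hat c)$ satisfies
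$$R-2L\le R-L-\mu\le D'\le R+\delta-\mu+\lambda+2\eta\le R.$$
Let $q'\in B'$ attain $D'$. There are two subcases.

*Case 2a: $|y(q')-y(q)|\ge1$.* Apply Lemma 2 to $B'$ at $\hat c$, with $q$ as the extra robot. Condition (6) holds with $w=h$ in the direction of $y(q')-y(q)$.

For (i), let $|s-\hat c|\le4$. Then $k\le z(s)-z(q)\le|s-q|\le\mu k$. Robots at horizontal distance more than $5$ from $q$ are at least $1$ from $[q,s]$. For any other $x\in B'$, Lemma 1(c) gives $(s-q)\cdot(x-q)\le20-k\eta<0$. So $\operatorname{dist}(x,[q,s])=|x-q|\ge1$.

*Case 2b: $|y(q')-y(q)|<1$.* Here $|q'-\hat c|=D'$, and we slide the column onto $q'$. Let $A$ be the set of robots of $B'$ within horizontal distance $3$ of $q$. Their heights are at most $z(q')+9/D'\le z(q')+\eta/2$. Define
$$H(y)=\max\Big\{z(q')+\eta,\ \max_{x\in A}\Big[z(x)+\sqrt{(1-|y-y(x)|^2)_+}\Big]\Big\}.$$
A square root matters only where it is at least $\eta/2$, so $H$ is $(2/\eta)$-Lipschitz.

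For $y\in[y(q),y(q')]$, the ray above $(y,H(y))$ is at least $1$ from $B'$. Its endpoint is either at distance $1$ from a robot of $A$ or within $1+\eta$ of $q'$. By Lemma 1(a),(c), $H(y(q))\le z(q)$.

Lower the column formed by $q$, the arm and the mast until its bottom is on the graph of $H$. It stays linked to the robot directly below it. Translate it along that graph until it is above $q'$, with a gap in $[1,1+\eta]$.

Adjust the first $k$ gaps above $q'$ to $D'/k$ and the next one to $\mu$. The bottom robot descends by at most $\eta$, so its clearance stays at least $1-\epsilon$. The new hub is $q'+D'e$, within $2$ of $\hat c$. Since $(B',\hat c,q')$ satisfies (4), we can move the hub to $\hat c$ by (F3).

In both subcases, the mast has gained one robot, the hub has lost at most $\mu$ in height, and no robot of $B'$ has risen. The top of the mast has not descended, so we again have a stance.

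**Total cost.** Let $\rho_j$ be $\delta$ plus the rise $|c'-c|$ in Lemma 2, if that lemma is used in round $j$, and let $\rho_j=\delta$ otherwise. As $\delta$ is a positive constant, the round costs $O(\rho_j)$. It changes the hub height by $\rho_j$ in Case 1 and by $\rho_j-\mu$ in Case 2. Case 2 occurs at most $N$ times.

In every stance, the hub is at most $R$ above the highest robot of the cluster, and that height never increases. The initial stance attains this bound. Hence
$$\sum_j\rho_j\le\mu N,$$
where the sum runs over all rounds ending in a stance. The process therefore stops, necessarily at a column, with total cost $O(N)$. ∎

### B. Safety and completion time

**Theorem 1.** *Let $n\ge2$, $0<d_{\min}<d_{\max}$ and $\bar v,\bar u>0$. There is a constant $C$, depending only on these quantities, with the following property. Consider the OMRS (1) with the control law (2) and the manager of Section III-C, under Assumptions 1 and 2 with*
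$$\nu\le\min\{\gamma/7,\ \epsilon/7,\ \bar v/6,\ \bar u/18\}.$$
*For every sequence of requests as in Section II:*

*(i) The team is safe at all times, and $|v_i|\le\bar v$, $|u_i|\le\bar u$.*

*(ii) A cycle that starts with $N^-$ robots and ends with $N^+$ lasts at most $C(N^-+N^+)$. Each request is served within $4C\bar N$, where $\bar N$ is the largest team size at the start or end of its cycle and of the cycle in progress when it arrives.*

*(iii) From the end of a cycle until the next begins, all relative positions are within $6\nu$ of those of the desired formation.*

*In particular, without disturbances, any safe configuration of $N$ robots at rest is steered safely and exactly to any other, at rest and up to translation, in time at most $2CN$.*

*Proof.* We first turn a configuration of margin $\gamma$ into a cluster. Let $\ell\in[d_{\min}+\gamma,d_{\max}-\gamma]$ be its least pairwise distance. Take a spanning tree with edges of length at most $d_{\max}-\gamma$ that contains a spanning tree of each $\ell$-connected component.

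If a tree edge is longer than $\ell$, then all distances between its two sides exceed $\ell$. Translate one side so as to shorten that edge along its own direction, until one of these distances equals $\ell$. This keeps the margin, costs less than $2$, and reduces the number of $\ell$-connected components.

After at most $N-1$ such steps, the configuration is $\ell$-connected. Scaling it by $1/\ell$ about one robot gives a cluster, at cost at most $N$ and with margin at least $\min\{\gamma,\Delta\}$. A straight motion of cost $\sigma$ can be run from rest to rest in time $O(1+\sigma)$, with speed at most $\bar v/2$ and acceleration at most $\bar u/2$. This stage therefore takes time $O(N)$.

The other motions of a cycle are the maneuvers of Proposition 1 and Lemma 3, of total cost $O(N^-+N^+)$. Run each with largest robot speed
$$V=\min\{\bar v/2,\sqrt{\epsilon\bar u/8}\}.$$
Extend it by constants and take its moving average over a time window of length $\epsilon/(2V)$. The averaged path joins the same endpoints from rest to rest. Its speeds are at most $V$, and its accelerations are at most $4V^2/\epsilon\le\bar u/2$.

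Averaging changes each position by at most $\epsilon/2$, so the margin is at least $\Delta-3\epsilon\ge\epsilon$. The references thus always have margin at least $\min\{\gamma,\epsilon\}$, and a cycle lasts $O(N^-+N^+)$. A request waits for at most the cycle in progress and is served in the next. In step 3 of a cycle, a horizontal hyperplane separates the departing robots from the others. This proves (ii).

The error $\tilde x_i=x_i-x_i^*$ obeys $\ddot{\tilde x}_i+2\dot{\tilde x}_i+\tilde x_i=\omega_i$. With time measured from the moment robot $i$ becomes a member,
$$\tilde x_i(t)=\exp(-t)\big[(1+t)\tilde x_i(0)+t\dot{\tilde x}_i(0)\big]+\int_0^t s\exp(-s)\,\omega_i(t-s)\,ds.$$
This formula and its derivative give $|\tilde x_i|,|\dot{\tilde x}_i|\le3\nu$. Relative positions therefore differ from their references by at most $6\nu<\min\{\gamma,\epsilon\}$. Also $|v_i|\le\bar v/2+3\nu\le\bar v$ and $|u_i|\le\bar u/2+9\nu\le\bar u$. This proves (i) and (iii). ∎

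### C. Optimality and the limiting range

**Proposition 2.** *For every $N\ge2n+1$, there is a safe configuration from which a single departure takes time at least*
$$\frac{1}{2\sqrt n\,\bar v}\Big\lfloor\frac{N-1}{2n}\Big\rfloor$$
*under any controller that respects the speed limit. The same bound holds for a change of formation.*

*Proof.* Let $M=\lfloor(N-1)/(2n)\rfloor$. Put robot $r$ at the origin and $M$ robots with unit gaps on each coordinate half-axis. Extend one half-axis with any remaining robots.

For each unit vector $w$, some robot $i$ initially has $w\cdot(x_i-x_r)\ge M/\sqrt n$. This quantity changes at rate at most $2\bar v$. So no hyperplane separates $r$ from the others before the stated time. Until then, $r$ can neither leave nor be the end of a column. ∎

**Remark.** Giving up established links is necessary in general. Among any four distinct coplanar points, the largest distance is at least $\sqrt2$ times the smallest. Thus, if $n=3$ and $d_{\max}\le\sqrt2\,d_{\min}$, four safe and mutually linked robots cannot be coplanar. No controller that keeps all their links can bring them to their mirror image.

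Reachability persists when the two distance limits coincide, although we claim no time bound in that case.

**Corollary 1.** *Let $n\ge2$. Any two packings of $N$ labeled balls of unit diameter in $\mathbb R^n$ with connected contact graphs are joined by a continuous path of such packings.*

*Proof.* Translate the first ball to the origin. Let $Y_\epsilon$ be the compact set of $(1+2\epsilon)$-connected configurations with $x_1=0$ and pairwise distances at least $1-\epsilon$. Both packings are clusters for every $\epsilon=1/m$, $m\ge20$. By Proposition 1 and Lemma 3, they lie in one component $K_\epsilon$ of $Y_\epsilon$.

These components are compact, connected and nested, so their intersection is a connected subset of $Y_0$ containing both packings. The set $Y_0$ is semialgebraic, and connected components of semialgebraic sets are path-connected [18, Ch. 2]. ∎

## V. CONCLUSIONS

In obstacle-free space of dimension at least two, collision avoidance and connectivity never prevent a reconfiguration between safe formations at rest, provided links may be exchanged. For every $d_{\max}>d_{\min}$, a centralized manager serves all requests in time linear in the team size, and this order cannot be improved in the worst case. The constants are large and grow as $d_{\max}/d_{\min}\to1$. It remains open whether they can be made independent of this ratio, and whether linear time is attainable with only local, delayed communication.
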